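# Scalable and Robust Kernel SVM via Random Coordinates: Dimension-Free Model Size under ℓ∞ Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make kernel SVM scalable because the number needed for an accurate prediction does not depend on the input dimension $d$. This advantage disappears under white-box attacks, which break every model built on much fewer than $d/\log d$ random Fourier features. In this paper, we restore it for $\ell_\infty$ attacks and determine the cost. We consider inputs in $[-1,1]^d$ and the Gaussian kernel with bandwidth proportional to $\sqrt d$. We first compress any unit-norm kernel machine into a model that reads $\tilde O(\gamma^{-2})$ random coordinates and stores $\tilde O(\gamma^{-4})$ bits besides its random seed. If the machine has margin $\gamma$ throughout an $\ell_\infty$ ball chosen independently of the seed, then with probability at least $3/4$ the model is correct on that entire ball. Next, we prove that both exponents are optimal when $d\ge\gamma^{-2}$ and the radius is a small constant. The lower bounds cover all stateless predictors, even with secret seeds and polynomial-time attackers that only query labels. Finally, we show that no dimension-free size is possible against white-box $\ell_p$ attacks with $p<\infty$.

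## 1 Introduction

Small perturbations of an input can change the decision of a kernel SVM. Wu, Hu and Gu (2021) proposed adv-SVM to defend against them at large scale. They relax the perturbation to a ball in the kernel space and solve the resulting problem by doubly stochastic gradients (DSG) (Dai et al. 2014). The trained model is a list of coefficients of random features, and the features are regenerated from seeds. Their experiments include white-box $\ell_\infty$ attacks on images.

However, the convergence analysis of DSG concerns an input fixed in advance, while an attacker chooses the input after seeing the features. The usual remedy is uniform approximation, which takes a number of features proportional to $d$ (Rahimi and Recht 2007; Sriperumbudur and Szabó 2015). For Euclidean attacks, the law of robustness of Bubeck and Sellke (2021) indicates that a factor $d$ is inherent. This leaves open the question behind adv-SVM: can a kernel machine be robust and have dimension-free size at the same time?

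We answer this question for $\ell_\infty$ attacks. Our model does not approximate the original machine uniformly. Instead, *every score that an attacker can obtain from the model is close to a score that some other allowed perturbation obtains from the original machine*. This property preserves robustness at the same radius, and it survives when almost all input coordinates are discarded.

| Model | Attack | Coordinates read | Size |
|---|---|---|---|
| Random Fourier features | none | $d$ | $O(\gamma^{-2})$ features |
| Random Fourier features | white-box $\ell_\infty$ | $d$ | $\Omega(d/\log d)$ features |
| **Ours** | white-box $\ell_\infty$ | $\tilde O(\gamma^{-2})$ | $\tilde O(\gamma^{-4})$ bits |
| Any stateless model, $d\ge\gamma^{-2}$ | efficient black-box $\ell_\infty$ | $\Omega(\gamma^{-2})$ | $\tilde\Omega(\gamma^{-4})$ bits |

*Table 1: Cost of preserving a margin $\gamma$, for bandwidth of order $\sqrt d$ and a small constant radius. Tildes hide powers of $\log(1/\gamma)$ only.*

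Our contributions, for bounded inputs and bandwidth of order $\sqrt d$, are the following.

- We reduce any Gaussian kernel machine to one on $q$ random coordinates. Its norm does not grow, and its worst-case margin drops by $\tilde O(q^{-1/2})$ times the norm in expectation. The unrelaxed min-max training problem can therefore be solved on these coordinates alone.
- We combine this reduction with random features and obtain a dimension-free model that resists unbounded white-box attackers.
- We prove lower bounds that match up to logarithms for small constant radii. Thus $\ell_\infty$ robustness *squares* the model size, from $\gamma^{-2}$ to $\gamma^{-4}$.

## 2 Related Work

- **Robust kernel machines.** The relaxation to the kernel space goes back to Xu, Caramanis and Mannor (2009) and was developed further by Ribeiro et al. (2025). We work with the exact input-space attack.
- **Size of robust models.** Bubeck and Sellke (2021) derive lower bounds from Euclidean concentration, and Garg et al. (2022) study computational versions on cryptographic tasks. Balda et al. (2019) compress linear classifiers and networks under $\ell_\infty$ attacks when the weights are effectively sparse. Austin (2016) approximates $\ell_\infty$-Lipschitz functions by functions of few coordinates, on average over the uniform cube. We assume neither sparsity nor a data distribution.
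- **Sampling of dense problems.** Alon et al. (2003) preserve the value of a dense constraint problem of fixed arity to accuracy $\gamma$ with $\tilde O(\gamma^{-4})$ sampled variables. This is the closest ancestor of our reduction. We also borrow the low-rank treatment of tensors (Fernandez de la Vega et al. 2005) and the random approximation of zonoids (Bourgain, Lindenstrauss and Milman 1989).
- **Black-box attacks.** Our attacker tracks a conditional expectation, as in computational concentration of measure (Mahloujifar and Mahmoody 2019; Etesami, Mahloujifar and Mahmoody 2020). It sums signed Gaussian queries, as in attacks on linear sketches (Ahmadian, Cohen and Stemmer 2025). Predictors that remember their queries can behave very differently (Gribelyuk et al. 2026), and our size bound does not cover them.

## 3 Background

We write $u\cdot v$ and $|u|$ for the Euclidean product and norm. On an input space $\mathbb R^n$ we also use the normalized versions $\langle u,v\rangle=u\cdot v/n$ and $\|u\|=|u|/\sqrt n$. The letters $c,C$ denote positive absolute constants, and $\operatorname{clip}$ is entrywise projection onto $[-1,1]$.

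### 3.1 Kernel SVM under ℓ∞ Attacks

Fix $\kappa\ge1$, and let $\mathcal H_d$ be the RKHS of $k(x,x')=\exp(-\kappa\|x-x'\|^2/2)$ on $\mathbb R^d$. Its members are exactly the functions

$$f(x)=e^{-\kappa\|x\|^2/2}\sum_{n\ge0}\sqrt{\frac{\kappa^n}{n!}}\,\langle A_n,x^{\otimes n}\rangle,\qquad \|f\|_{\mathcal H}^2=\sum_n\|A_n\|^2<\infty,\tag{1}$$

where the $A_n$ are symmetric tensors with the Hilbert–Schmidt norm (Steinwart, Hush and Scovel 2006).

An attacker may replace $x\in[-1,1]^d$ by any point of

$$B_\rho(x)=\{z\in[-1,1]^d:\|z-x\|_\infty\le\rho\},\qquad 0<\rho\le1.$$

For $y\in\{\pm1\}$, we call $(f,x,y)$ a *$(\gamma,\rho)$-instance* if $\|f\|_{\mathcal H}\le1$ and $yf\ge\gamma$ on $B_\rho(x)$. Adversarial training minimizes

$$\mathcal R(f,b)=\frac\lambda2\|f\|_{\mathcal H}^2+\frac1n\sum_{i=1}^n\max_{z\in B_\rho(x_i)}\big[1-y_i(f(z)+b)\big]_+.\tag{2}$$

### 3.2 Random Feature Approximation

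On $\mathbb R^q$, draw $\theta=(\omega,\tau)$ with independent $\omega\sim N(0,\frac\kappa qI)$ and $\tau$ uniform on $[0,2\pi]$. Put $\phi_\theta(w)=\sqrt2\cos(\omega\cdot w+\tau)$. Every $g\in\mathcal H_q$ has a representation

$$g(w)=\mathbb E\,\beta(\theta)\phi_\theta(w),\qquad \mathbb E\beta^2=\|g\|_{\mathcal H}^2.\tag{3}$$

For $g=\sum_i\alpha_ik(w_i,\cdot)$, take $\beta(\theta)=\sum_i\alpha_i\phi_\theta(w_i)$. The general case follows by continuity.

### 3.3 Robust Compression

A *scheme* draws a seed independently of $f$ and encodes $f$ by a prefix-free binary string. Its predictor computes a label from the seed, the string and the input. The predictor may use fresh coins, but it is *stateless*: it remembers nothing between queries. The *size* is the largest expected string length over $\|f\|_{\mathcal H}\le1$. As in DSG, the seed is not charged.

An attacker knows $(f,x,y)$, may hold side information fixed before the seed is drawn, and outputs $z\in B_\rho(x)$. A *white-box* attacker also sees the seed and the string and has unlimited time. A *black-box* attacker can only query the predictor at points of the cube.

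The scheme is *$(\gamma,\rho)$-robust* against a class of attackers if, on every $(\gamma,\rho)$-instance, each of them causes a wrong label with probability at most $1/4$.

## 4 Coordinate Sampling on Kernel SVM

In this section, we construct a kernel machine on $q$ coordinates, where $2\le q\le d$. We assume $\|f\|_{\mathcal H}\le1$. All proofs are given in the appendix.

### 4.1 Linearization

Let $\Phi(u,t)$ be the expression (1), with $u$ in place of $x$ in the sum and $t$ in place of $\|x\|^2$ in the exponential. Thus $f(x)=\Phi(x,\|x\|^2)$. Contracting one index of each tensor defines a linear map into a Hilbert space:

$$Mv=(A_n(v,\cdot))_{n\ge1}=\frac1d\sum_{j=1}^da_jv_j,\qquad \frac1d\sum_j\|a_j\|^2=\sum_{n\ge1}\|A_n\|^2\le1.\tag{4}$$

**Lemma 1.** *On the convex set $\{(u,t):\|u\|^2\le t\le1\}$,*

$$|\Phi(u,t)-\Phi(u',t')|\le\sqrt2\,\kappa\,\|M(u-u')\|+\tfrac\kappa2|t-t'|.$$

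Hence $f(x)$ is controlled by two averages over coordinates, $Mx$ and $\|x\|^2$.

### 4.2 Construction of the Reduced Machine

Draw $J=(j_1,\dots,j_q)$ independently and uniformly from $\{1,\dots,d\}$. Write $z_J=(z_{j_1},\dots,z_{j_q})$ and $\hat Mw=\frac1q\sum_ia_{j_i}w_i$.

**Lemma 2.** *There is a linear map $R:\mathbb R^q\to\mathbb R^d$, depending on $f$ and $J$, such that $\|Rw\|\le\|w\|$ for all $w$ and*

$$\mathbb E\sup_{\|w\|_\infty\le1}\|MRw-\hat Mw\|\le\frac{C\log^2q}{\sqrt q}.$$

The *reduced machine* is

$$g(w)=\Phi(Rw,\|w\|^2).\tag{5}$$

Its tensors in (1) are $(R^*)^{\otimes n}A_n$. Since $R$ is a contraction, $g\in\mathcal H_q$ and $\|g\|_{\mathcal H}\le\|f\|_{\mathcal H}$.

## 5 Compression Strategy

We now apply random features to $g$. Each stored coefficient is a single sign.

**Algorithm 1: Compress$(f,q,T)$**

1. From the seed, draw $J$ and independent $\theta_1,\dots,\theta_{T^2}$.
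2. Form $g$ by (5) and $\beta$ by (3).
3. Independently for each $t$, set $c_t=\operatorname{sign}\beta(\theta_t)$ with probability $\min\{1,|\beta(\theta_t)|/T\}$, and $c_t=0$ otherwise.
4. Store the positions and signs of the nonzero $c_t$.

**Algorithm 2: Predict$(z)$**

1. Regenerate $J$ and the required $\theta_t$ from the seed.
2. Return the sign of $\hat f(z)=\frac1T\sum_tc_t\phi_{\theta_t}(z_J)$.

At most $T$ coefficients are nonzero in expectation, so the size is $O(T\log T)$ for $T\ge2$.

**Remark 1.** For $f=\sum_i\alpha_ik(x_i,\cdot)$, Algorithm 1 needs only linear algebra of polynomial size and never computes an attack. With $\mu_i=\alpha_ie^{-\kappa\|x_i\|^2/2}$ and $s_{ii'}=\langle x_i,x_{i'}\rangle$, we have

$$\langle Mv,Mv'\rangle=\sum_{i,i'}\mu_i\mu_{i'}\langle x_i,v\rangle\langle x_{i'},v'\rangle\frac{e^{\kappa s_{ii'}}-1}{s_{ii'}},$$

where the fraction equals $\kappa$ at zero. The map $R$ is obtained from this Gram matrix by polar decompositions, and $g=\sum_i\mu_ie^{\kappa\|R^*x_i\|^2/2}k(R^*x_i,\cdot)$.

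## 6 Convergence Analysis

Fix $B=B_\rho(x)$ independently of the seed. We measure the error of a model $h$ by

$$\operatorname{dev}_B(h)=\sup_{z\in B}\ \inf_{z'\in B}|h(z)-f(z')|.$$

For either label $y$,

$$\min_B yh\ge\min_B yf-\operatorname{dev}_B(h).\tag{6}$$

The next two lemmas treat the two sources of randomness.

**Lemma 3 (Error due to random coordinates).**

$$\mathbb E\sup_{z\in B}\inf_{z'\in B}\big\|(\hat Mz_J,\|z_J\|^2)-(Mz',\|z'\|^2)\big\|\le\frac8{\sqrt q}.$$

**Lemma 4 (Error due to random features).** *For every $J$,*

$$\mathbb E\sup_{z\in B}|\hat f(z)-g(z_J)|\le\frac{C(1+\rho\sqrt{\kappa q})}{\sqrt T}.$$

**Theorem 1 (Convergence under attack).** *Let $\|f\|_{\mathcal H}\le1$ and $2\le q\le d$, and write $g_J(z)=g(z_J)$. For every fixed ball $B=B_\rho(x)$,*

$$\mathbb E\operatorname{dev}_B(g_J)\le\frac{C\kappa\log^2q}{\sqrt q},\qquad \mathbb E\operatorname{dev}_B(\hat f)\le\frac{C\kappa\log^2q}{\sqrt q}+\frac{C(1+\rho\sqrt{\kappa q})}{\sqrt T}.$$

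**Theorem 2 (Dimension-free robust models).** *Fix $\kappa$. For all $d$, $\rho\le1$ and $\gamma\le1/2$, there is a scheme that is $(\gamma,\rho)$-robust against white-box attackers. It reads $O(\gamma^{-2}\log^4(1/\gamma))$ coordinates and has size $O(\gamma^{-4}\log^5(1/\gamma))$.*

**Corollary 1 (Training on random coordinates).** *Let $\mathcal R^*$ be the infimum of (2). Let $\mathcal R_J^*$ be the infimum over models $z\mapsto h(z_J)$, with $h\in\mathcal H_q$ penalized by its own norm, under the same attacks. Then*

$$\mathbb E\,\mathcal R_J^*\le\mathcal R^*+\frac{C\kappa\log^2q}{\sqrt{\lambda q}}.$$

**Remark 2.** The coordinates do not depend on the data, so they can be drawn before training. The inner maximization remains nonconvex, but it has only $q$ variables. Knowing $J$ gives an $\ell_\infty$ attacker little advantage, because budget saved on the unread coordinates cannot be spent on the others.

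## 7 Optimality Analysis

In this section, we show that the exponents in Theorem 2 cannot be improved. Concentration of measure does not apply directly, since it yields perturbations that may be large on a few coordinates. We apply it instead to the *covariance matrix* of the data. The following lemma turns a Euclidean change of that matrix into an $\ell_\infty$ change of the input.

**Lemma 5 (Transport of covariances).** *Let $S,S'$ be symmetric $m\times m$ matrices with zero diagonal, operator norm at most $1/2$, and entries at most $1/(2\sqrt m)$ in absolute value. There is a matrix $\Gamma$ such that, for $\xi\sim N(0,I+S)$, we have $\Gamma\xi\sim N(0,I+S')$ and every coordinate of $\Gamma\xi-\xi$ has variance at most $2\|S-S'\|_F/\sqrt m$.*

A harmful covariance can be found from labels alone. Let $\mathcal N_D$ be the standard Gaussian law on $\mathbb R^D$.

**Lemma 6 (Black-box search).** *Let $F:\mathbb R^D\to[-1,1]$ be measurable, and suppose that a query at $u$ returns an independent random sign with mean $F(u)$. Let $0<\varepsilon\le1/2$ and $\Lambda=\varepsilon\sqrt Q\ge1$. There is an algorithm that maps $X$ to $X'$ with $Q$ queries and $O(QD)$ operations such that, whenever $\mathrm{KL}(\operatorname{law}X\,\|\,\mathcal N_D)\le K$,*

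$$\mathbb EF(X')\ge\mathbb E_{\mathcal N_D}F-\frac{11K+3}\Lambda,\qquad\mathbb E|X'-X|^2\le C(\varepsilon^2D+\Lambda+K).$$

**Theorem 3 (Optimality).** *There is an absolute constant $\rho_0>0$ with the following property. Fix $\kappa\ge1$ and $0<\rho\le\rho_0$. Let $\gamma$ be sufficiently small and $d\ge\gamma^{-2}$. Suppose that a scheme is $(\gamma,\rho)$-robust against black-box attackers that use $\gamma^{-8}$ queries and $\operatorname{poly}(d,1/\gamma)$ arithmetic operations. Then, for a constant $c_\kappa>0$:*

1. *its size is at least $c_\kappa\rho^4\gamma^{-4}/\log^2(1/\gamma)$;*
2. *its predictor reads at least $c_\kappa\gamma^{-2}$ coordinates in the worst case, even if it chooses them adaptively.*

Finally, two standard arguments show that Theorem 2 depends on both the choice of features and the choice of norm.

**Proposition 1.**

*(a) Let $\Omega$ be a $T\times d$ matrix of i.i.d. centered Gaussian frequencies, with $d\ge2$, $\rho\le1/2$ and $T\le c\rho^2d/\log d$. Fix $x\in[-\frac12,\frac12]^d$ and $x'\in[-1,1]^d$. With probability at least $0.9$, some $z\in B_\rho(x)$ satisfies $\Omega z=\Omega x'$. Every model built on these frequencies then gives $z$ the label of $x'$.*

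*(b) Replace the attack constraint by $\frac1d\sum_j|z_j-x_j|^p\le\rho^p$, where $1\le p<\infty$. If $\rho\le1/4$ and $\gamma\le e^{-\kappa/2}/4$, then robustness against white-box attackers requires size at least $c\rho^{2p}d$.*

## 8 Conclusion

For bounded inputs and bandwidth of order $\sqrt d$, a Gaussian kernel SVM can keep its $\ell_\infty$ robustness at a size independent of the dimension. In high dimension and at small constant radii, the optimal stateless model reads $\tilde\Theta(\gamma^{-2})$ coordinates and stores $\tilde\Theta(\gamma^{-4})$ bits. Our results are theoretical, and we have not optimized the constants, including $\rho_0$. The exact dependence on a vanishing radius and on smaller query budgets remains open.

## Appendix A: Proofs of the Upper Bounds

### Proof of Lemma 1

On the stated set, Cauchy–Schwarz gives $|\Phi|\le e^{\kappa(\|u\|^2-t)/2}\le1$. Hence $|\partial_t\Phi|\le\kappa/2$. Similarly, the derivative in $u$ along $v$ satisfies

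$$|\partial_v\Phi|^2\le e^{-\kappa t}\|Mv\|^2\sum_{n\ge1}\frac{n^2\kappa^n\|u\|^{2n-2}}{n!}=\|Mv\|^2\,\kappa(1+\kappa\|u\|^2)\,e^{\kappa(\|u\|^2-t)}\le2\kappa^2\|Mv\|^2.$$

Integrate along the segment joining the two points. ∎

### Proof of Lemma 2

All operators below act on the finite-dimensional span of the $a_j$. Put $\ell=(\log q)/q$. For a random operator $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|_{\rm op}^2)^{1/2}$.

We use Rudelson's inequality (Rudelson 1999; Oliveira 2010): if $v_1,\dots,v_q$ are i.i.d. with $\|v_i\|^2\le r$, then

$$\Big\|\frac1q\sum_iv_i\otimes v_i-\mathbb E\,v\otimes v\Big\|_{L^2}\le C\Big(r\ell+\sqrt{r\ell\,\|\mathbb E\,v\otimes v\|_{\rm op}}\Big).\tag{7}$$

The dimension does not appear because, after symmetrization, the vectors span at most $q$ dimensions.

**Step 1: square roots of covariances.** Let $V$ and $\hat V$ be the true and empirical second-moment operators of $q$ i.i.d. vectors of norm at most one. We claim that

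$$\|V^{1/2}-\hat V^{1/2}\|_{L^2}\le C\sqrt\ell\,\log q.\tag{8}$$

For $t>0$, set $E_t=(V+t)^{-1/2}(\hat V-V)(V+t)^{-1/2}$. By (7) with $r=1/t$, we have $\|E_t\|_{L^2}\le C\sqrt{\ell/t}$ for $\ell\le t\le1$, and $\|E_t\|_{L^2}\le C\sqrt\ell/t$ for $t\ge1$. Moreover,

$$(\hat V+t)^{-1}-(V+t)^{-1}=(V+t)^{-1/2}\big[(I+E_t)^{-1}-I\big](V+t)^{-1/2}.$$

This operator always has norm at most $1/t$. When $\|E_t\|_{\rm op}\le1/2$, its norm is at most $2\|E_t\|_{\rm op}/t$. So in all cases its norm is at most $\min\{1,2\|E_t\|_{\rm op}\}/t$. Now use

$$V^{1/2}-\hat V^{1/2}=\frac1\pi\int_0^\infty\sqrt t\,\big[(\hat V+t)^{-1}-(V+t)^{-1}\big]\,dt.$$

By Minkowski's inequality, the ranges $(0,\ell)$, $(\ell,1)$ and $(1,\infty)$ contribute $O(\sqrt\ell)$, $O(\sqrt\ell\log q)$ and $O(\sqrt\ell)$. This proves (8).

**Step 2: construction of $R$.** Let $l_0=\lceil\log_2\sqrt q\rceil$. Define

$$N_0=\{j:\|a_j\|\le1\},\qquad N_l=\{j:2^{l-1}<\|a_j\|\le2^l\}\quad(1\le l\le l_0).$$

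Let $p_l=|N_l|/d$, and let $\hat p_l$ be the fraction of sampled indices in $N_l$. By (4), $\sum_l4^lp_l\le5$.

Restrict $M$ to vectors supported on $N_l$, and $\hat M$ to vectors supported on $\{i:j_i\in N_l\}$. The restrictions have polar decompositions

$$M_l=V_l^{1/2}U_l,\qquad\hat M_l=\hat V_l^{1/2}\hat U_l.$$

Here $V_l$ and $\hat V_l$ are the true and empirical second moments of $a_j\mathbf 1\{j\in N_l\}$, and $U_lU_l^*$ projects onto the range of $V_l$.

Put $R_l=U_l^*\hat U_l$. This is a contraction, and

$$M_lR_l-\hat M_l=(V_l^{1/2}-\hat V_l^{1/2})\hat U_l.$$

Let $R$ be the direct sum of the $R_l$, extended by zero on the remaining sample positions. The blocks have orthogonal domains and orthogonal ranges, so $R$ is a contraction.

**Step 3: the error.** For $\|w\|_\infty\le1$,

$$\|MRw-\hat Mw\|\le\sum_{l=0}^{l_0}\|V_l^{1/2}-\hat V_l^{1/2}\|_{\rm op}\sqrt{\hat p_l}+\frac1q\sum_i\|a_{j_i}\|\,\mathbf 1\{\|a_{j_i}\|>2^{l_0}\}.$$

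The last term has mean at most $2^{-l_0}\le q^{-1/2}$, by (4). By Cauchy–Schwarz and (8), the first has mean at most

$$C\sqrt\ell\,\log q\sum_l2^l\sqrt{p_l}\le C\sqrt\ell\,\log q\,\sqrt{5(l_0+1)}.\qquad∎$$

### Proof of Lemma 3

Write $B=\prod_jI_j$ with intervals $I_j\subseteq[-1,1]$. Put $\psi_j(t)=(a_jt,t^2)$ and

$$Z=\Big\{\frac1d\sum_j\psi_j(z'_j):z'\in B\Big\},\qquad h_j(u,s)=\max_{t\in I_j}\big(\langle u,a_j\rangle t+st^2\big).$$

Because $B$ is a product, the support function of $Z$ is $\frac1d\sum_jh_j$. Therefore, for every $z\in B$, the distance from $\frac1q\sum_i\psi_{j_i}(z_{j_i})$ to the convex hull of $Z$ is at most

$$\Delta=\sup_{\|u\|^2+s^2\le1}\Big(\frac1q\sum_ih_{j_i}(u,s)-\frac1d\sum_jh_j(u,s)\Big).$$

Each $h_j$ is a $\sqrt2$-Lipschitz function of the pair $(\langle u,a_j\rangle,s)$. The vector contraction inequality (Maurer 2016) bounds a Rademacher average of $L$-Lipschitz functions of vectors by $\sqrt2L$ times the average with an independent sign on each component. Symmetrization and (4) thus give

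$$\mathbb E\Delta\le\frac4q\,\mathbb E\Big\|\Big(\sum_i\epsilon_ia_{j_i},\ \sum_i\epsilon_i'\Big)\Big\|\le4\sqrt{2/q},$$

where the $\epsilon_i,\epsilon_i'$ are independent signs.

Every point of the convex hull of $Z$ equals $\mathbb E\frac1d\sum_j\psi_j(t_j)$ for some independent random $t_j\in I_j$. This random sum lies in $Z$ and has total variance at most $2/d$. So the point is within $\sqrt{2/d}\le\sqrt{2/q}$ of $Z$. The lemma follows since $5\sqrt2<8$. ∎

### Proof of Lemma 4

We have $\mathbb E\hat f(z)=\mathbb E\big[T\operatorname{clip}(\beta/T)\,\phi_\theta(z_J)\big]$. This differs from $g(z_J)$ by at most $\sqrt2\,\mathbb E\beta^2/T\le\sqrt2/T$.

For the fluctuation, symmetrize and separate the value at $x$ from the increments. The increment of $\phi_{\theta_t}$ is a $\sqrt2$-Lipschitz function of $\omega_t\cdot(z_J-x_J)$ that vanishes at zero. Also $|z_J-x_J|\le\rho\sqrt q$. The scalar contraction inequality gives

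$$\mathbb E\sup_B|\hat f-\mathbb E\hat f|\le\frac CT\Big(\sqrt{T^2\,\mathbb Ec_1^2}+\rho\sqrt q\,\sqrt{T^2\,\mathbb Ec_1^2|\omega_1|^2}\Big).$$

Finally, $\mathbb Ec_1^2\le1/T$ and $\mathbb Ec_1^2|\omega_1|^2\le\mathbb E\big[|\beta||\omega|^2\big]/T\le\sqrt3\,\kappa/T$. ∎

### Proofs of Theorems 1 and 2 and Corollary 1

For $z,z'\in B$, both $(Rz_J,\|z_J\|^2)$ and $(z',\|z'\|^2)$ lie in the set of Lemma 1. Hence

$$|g(z_J)-f(z')|\le\sqrt2\kappa\|MRz_J-\hat Mz_J\|+\sqrt2\kappa\|\hat Mz_J-Mz'\|+\tfrac\kappa2\big|\|z_J\|^2-\|z'\|^2\big|.$$

Lemmas 2 and 3 give the first bound of Theorem 1. Adding Lemma 4 gives the second.

For Theorem 2, take $q=\lceil C_\kappa\gamma^{-2}\log^4(1/\gamma)\rceil$ and $T=\lceil C(1+\kappa\rho^2q)\gamma^{-2}\rceil$ with large constants. If $q>d$, use all coordinates and $g=f$. In either case $\mathbb E\operatorname{dev}_B(\hat f)\le\gamma/4$. By Markov's inequality and (6), with probability at least $3/4$ we have $y\hat f>0$ on all of $B$.

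For Corollary 1, it suffices to consider $(f,b)$ with $\mathcal R(f,b)\le\mathcal R(0,0)=1$, so that $\|f\|_{\mathcal H}\le\sqrt{2/\lambda}$. Apply Theorem 1 after rescaling. The reduced machine has no larger norm. Its worst hinge loss on a ball $B$ exceeds that of $f$ by at most $\operatorname{dev}_B(g_J)$. Average over the training balls. ∎

## Appendix B: Proofs of the Lower Bounds

### Proof of Lemma 5

We use the classical device of splitting a matrix into a part with short rows and a part with short columns. Put $\Delta=S'-S$, and order the indices by decreasing row norm of $\Delta$. Let $H$ be the strictly lower triangular part, so that $\Delta=H+H^\top$.

Row $i$ of $H$ has fewer than $i$ nonzero entries, each at most $1/\sqrt m$ in absolute value. Its squared norm is therefore at most

$$\min\{i/m,\ \|\Delta\|_F^2/i\}\le\|\Delta\|_F/\sqrt m.$$

For $t\in[0,1]$, let $\Sigma_t=I+S+t\Delta\succeq I/2$. Solve $\dot\Gamma_t=H\Sigma_t^{-1}\Gamma_t$ with $\Gamma_0=I$. Both $\Sigma_t$ and $\Gamma_t\Sigma_0\Gamma_t^\top$ solve

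$$\dot Y=H\Sigma_t^{-1}Y+Y\Sigma_t^{-1}H^\top,\qquad Y_0=\Sigma_0.$$

They are thus equal, and $\Gamma_t\xi\sim N(0,\Sigma_t)$.

The velocity $\dot\Gamma_t\xi$ has covariance $H\Sigma_t^{-1}H^\top$, whose diagonal entries are at most $2\|\Delta\|_F/\sqrt m$. Take $\Gamma=\Gamma_1$ and integrate, using Minkowski's inequality. ∎

### Proof of Lemma 6

We use Talagrand's (1996) inequality: a law $\nu$ can be coupled with $\mathcal N_D$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\mathcal N_D)$.

**Step 1: the algorithm.** Set

$$\sigma_t=1-\frac{t(1-\varepsilon)}Q,\qquad a=\frac\varepsilon{\sqrt Q},\qquad b_t^2=\sigma_{t-1}^2-\sigma_t^2-a^2.$$

For $1\le t\le Q$, we have $\sigma_t\ge\varepsilon$ and $\sigma_{t-1}\le2\sigma_t$. It follows that $b_t^2>0$ and $a^2+b_t^2\le3\sigma_t/Q$. Also $b^2:=\sum_tb_t^2=1-2\varepsilon^2$.

Draw $\zeta_1,\dots,\zeta_Q$ as independent standard Gaussian vectors conditioned on $\sum_tb_t\zeta_t=bX$. Start from $U_0=0$. At step $t$, draw a fresh standard Gaussian $G_t$, query $U_{t-1}+\sigma_{t-1}G_t$, receive the sign $s_t$, and set

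$$U_t=U_{t-1}+as_tG_t+b_t\zeta_t.$$

Output $X'=U_Q+\varepsilon G_{Q+1}$.

Let $K_t$ be the divergence from $\mathcal N_D$ of the law of $\zeta_t$ given $\zeta_1,\dots,\zeta_{t-1}$. If $X$ were standard Gaussian, the $\zeta_t$ would be i.i.d. standard Gaussian. Data processing and the chain rule therefore give $\sum_t\mathbb EK_t\le K$. Conditioning also on the earlier $G_i$ and $s_i$ does not change the law of $\zeta_t$.

**Step 2: the gain from a query.** Put $p_t(u)=\mathbb EF(u+\sigma_tG)$ with $G\sim\mathcal N_D$. Condition on the earlier $\zeta_i,G_i,s_i$, and write

$$u=U_{t-1},\qquad v_t=\nabla p_{t-1}(u),\qquad h(w)=F(u+\sigma_{t-1}w).$$

The vector $W=s_tG_t$ has density $1+\frac12(h(w)-h(-w))\le2$ with respect to $\mathcal N_D$, and mean $\sigma_{t-1}v_t$.

Couple $\zeta_t$ with $Z\sim\mathcal N_D$, independently of $W$, so that $\mathbb E|\zeta_t-Z|^2\le2K_t$. Let $h_j$ be the Hermite component of $h$ of degree $j$. Since $a^2+b_t^2+\sigma_t^2=\sigma_{t-1}^2$, Mehler's formula gives

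$$\mathbb Ep_t(u+aW+b_tZ)-p_{t-1}(u)=\sum_{j\text{ odd}}\Big(\frac a{\sigma_{t-1}}\Big)^j\mathbb Eh_j^2\ge a\sigma_{t-1}|v_t|^2.\tag{9}$$

**Step 3: the cost of replacing $Z$ by $\zeta_t$.** We have $\nabla^2p_t(u)=\sigma_t^{-2}\,\mathbb E\big[F(u+\sigma_tG)(GG^\top-I)\big]$. Cauchy–Schwarz then gives $\|\nabla^2p_t\|_F\le\sqrt2/\sigma_t^2$ everywhere.

The vector $\nabla p_t(u+aG+b_tZ)$ has mean $v_t$. The Gaussian Poincaré inequality and the bound on the density of $W$ imply

$$P:=\mathbb E|\nabla p_t(u+aW+b_tZ)|^2\le2|v_t|^2+\frac{12}{Q\sigma_t^3}.$$

By Taylor's formula, the replacement costs at most

$$b_t\sqrt{2K_tP}+\frac{\sqrt2b_t^2K_t}{\sigma_t^2}\le\frac{a\sigma_t}4P+\frac{2b_t^2K_t}{a\sigma_t}+\frac{\sqrt2b_t^2K_t}{\sigma_t^2}\le\frac{a\sigma_t}2|v_t|^2+\frac{11K_t+3/Q}\Lambda.$$

Here we used $aQ=\Lambda$ and $a/\varepsilon^2=1/\Lambda$. Subtracting this from (9) and summing over $t$ gives

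$$\mathbb EF(X')-\mathbb E_{\mathcal N_D}F\ge\frac a2\sum_t\sigma_{t-1}\mathbb E|v_t|^2-\frac{11K+3}\Lambda.\tag{10}$$

This proves the first claim.

**Step 4: the displacement.** Write

$$X'-X=(b-1)X+\varepsilon G_{Q+1}+a\sum_t(s_tG_t-\sigma_{t-1}v_t)+a\sum_t\sigma_{t-1}v_t.$$

We have $|b-1|\le2\varepsilon^2$, and Talagrand's inequality gives $\mathbb E|X|^2\le2D+4K$. The second term has second moment $\varepsilon^2D$. The third is a martingale sum with second moment at most $a^2QD=\varepsilon^2D$.

The left side of (10) is at most $2$. By Cauchy–Schwarz, the last term therefore has second moment at most

$$\Lambda a\sum_t\sigma_{t-1}\mathbb E|v_t|^2\le4\Lambda+22K+6.\qquad∎$$

### Proof of Theorem 3, Part 1

**Step 1: random instances.** Let $m\le d$ be large and $D=\binom m2$. For $X\in\mathbb R^D$, let $S(X)$ be the symmetric matrix with zero diagonal and entries $\operatorname{clip}(X_{ij})/(6\sqrt m)$. Call $X$ *valid* if $\|S(X)\|_{\rm op}\le1/2$.

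Draw $X\sim\mathcal N_D$ and put $S=S(X)$. A symmetric matrix with i.i.d. bounded centered entries of variance at most one has norm at most $(2+o(1))\sqrt m$ with probability $1-o(1)$ (Füredi and Komlós 1981). Hence $X$ is valid with probability $1-o(1)$. Since $\mathbb E\operatorname{clip}(X_{12})^2>1/2$, also $\operatorname{tr}S^2\ge m/100$ with probability $1-o(1)$.

Choose $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Let $\bar z\in\mathbb R^m$ be the vector of block averages of $z$. For valid $X$, define

$$f(z)=m^{-3/2}e^{-\kappa\|z\|^2/2}\,\bar z^\top S\bar z,$$

and set $f=0$ otherwise. The blocks cover at least half of the coordinates, and $\|S\|_F\le\sqrt m/6$. By (1),

$$\|f\|_{\mathcal H}\le\frac{2\sqrt2\,\|S\|_F}{\kappa\sqrt m}\le1.$$

Draw a uniform label $y$ and, for valid $X$, draw $\xi\sim N(0,I+yS)$. Let $x(\xi)$ equal $\operatorname{clip}(\xi_i/L)$ on block $i$ and zero outside the blocks. Each $\xi_i$ is standard normal. So we can choose an absolute constant $L\ge1$ such that, with probability at least $0.99$,

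$$|\xi-L\operatorname{clip}(\xi/L)|\le\sqrt m/2000.$$

Put $\rho_0=1/(2000L)$.

Given $S$, the variable $y\xi^\top S\xi$ has mean $\operatorname{tr}S^2$ and variance $O(m)$. Hence $y\xi^\top S\xi\ge m/200$ and $|\xi|\le2\sqrt m$ with probability $1-o(1)$. On these events, every $z\in B_\rho(x(\xi))$ satisfies $|L\bar z-\xi|\le\sqrt m/1000$. Therefore

$$yL^2\bar z^\top S\bar z\ge\frac m{400},\qquad yf(z)\ge\frac{e^{-\kappa/2}}{400L^2\sqrt m}.$$

Take $m=\lfloor e^{-\kappa}(400L^2\gamma)^{-2}\rfloor$, which is at most $\gamma^{-2}\le d$. Then $(f,x(\xi),y)$ is a $(\gamma,\rho)$-instance with probability at least $0.98$.

**Step 2: search for a harmful covariance.** Suppose that the scheme has size $s$. Let $\Pi$ consist of its seed and its encoding of $f$. The seed is independent of $X$, so

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid\Pi)\,\|\,\mathcal N_D\big)=I(X;\Pi)\le s\ln2.$$

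For valid $u\in\mathbb R^D$, let $e_{\Pi,y}(u)$ be the probability that the predictor returns $-y$ at $x(\xi')$, where $\xi'\sim N(0,I+yS(u))$. Set $e_{\Pi,y}(u)=0$ for invalid $u$. At most one label query produces a sign with mean $2e_{\Pi,y}(u)-1$.

For valid $u$, we have $e_{\Pi,1}(u)+e_{\Pi,-1}(-u)=1$. So the mean of $e_{\Pi,y}(u)$ over uniform $y$ and $u\sim\mathcal N_D$ is $1/2-o(1)$.

Set $\varepsilon=c_1\rho^2/\log m$ and $Q=\lceil\varepsilon^2m^4\rceil\le\gamma^{-8}$, where $c_1$ is a small absolute constant. For small $\gamma$, we have $1\le\varepsilon^2m^2\le\Lambda\le2\varepsilon^2m^2$. Assume that

$$s\le c_2\varepsilon^2m^2\tag{11}$$

for a small absolute constant $c_2$. The attacker holds $X$ and $\xi$ as side information and runs Lemma 6 on $X$, with $F=2e_{\Pi,y}-1$. We apply the lemma conditionally on $(\Pi,y)$ and average. This gives

$$\mathbb E\,e_{\Pi,y}(X')\ge0.48,\qquad\mathbb E|X'-X|^2\le C\varepsilon^2m^2.$$

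**Step 3: perturb the input.** If $X$ and $X'$ are valid, take $\Gamma$ from Lemma 5 for $yS(X)$ and $yS(X')$. The attacker outputs $z=x(\Gamma\xi)$ if this point lies in $B_\rho(x(\xi))$. In all other cases it outputs the clean input.

The search did not use $\xi$. So, given $(X,X',\Pi,y)$, the vector $\Gamma\xi$ has law $N(0,I+yS(X'))$, and $z$ is mislabeled with probability $e_{\Pi,y}(X')$.

With probability at least $0.99$, we have $|X'-X|\le C\varepsilon m$. In that case

$$\|S(X')-S(X)\|_F/\sqrt m\le|X'-X|/m\le C\varepsilon.$$

By Lemma 5, the probability that $\|\Gamma\xi-\xi\|_\infty>\rho$ is then at most $2me^{-\rho^2/(C\varepsilon)}$. This is below $0.01$ for small $c_1$. The map $\xi\mapsto x(\xi)$ does not increase $\ell_\infty$ distances.

Thus, with probability at least $0.48-0.02-0.01-0.01-o(1)>0.4$, we have a $(\gamma,\rho)$-instance on which the attack succeeds. Some fixed $(X,\xi,y)$ therefore contradicts robustness.

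The attack takes polynomial time. It suffices to solve the linear equation for $\Gamma$ to inverse-polynomial accuracy, which changes the law of $\Gamma\xi$ by $o(1)$ in total variation. Hence (11) is false, which proves Part 1. ∎

### Proof of Theorem 3, Part 2

Take $f(w)=e^{-\kappa\|w\|^2/2}\langle\mathbf 1,w\rangle$, which has norm $\kappa^{-1/2}\le1$. Put $\eta=(10+e^{\kappa/2})\gamma$. For uniform $y$, let $z$ have independent entries $\pm\frac12$ with mean $y\eta$, and set $x=z+y\rho\mathbf 1$.

Since $d\ge\gamma^{-2}$, Chebyshev's inequality gives $y\langle\mathbf 1,z\rangle\ge e^{\kappa/2}\gamma$ with probability at least $0.99$. Every $w\in B_\rho(x)$ has $y\langle\mathbf 1,w\rangle\ge y\langle\mathbf 1,z\rangle$. So on this event $(f,x,y)$ is a $(\gamma,\rho)$-instance.

The attacker submits $z$. If the predictor reads at most $q$ coordinates, its views under the two labels have divergence at most $Cq\eta^2$, by the chain rule. By Pinsker's inequality, an error of at most $0.26$ requires $q\ge c\eta^{-2}$. ∎

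### Proof of Proposition 1

(a) Let $P$ project onto the row space of $\Omega$. Put $v=x'-x$, which we may assume nonzero, and $z=x+Pv$. Then $\Omega z=\Omega x'$.

Write $Pv=\alpha v+w$ with $w\perp v$. We have $\mathbb E\alpha=T/d$ and $|w|^2\le\alpha|v|^2\le4\alpha d$. Given $\alpha$, the direction of $w$ is uniform in $v^\perp$. Markov's inequality and a union bound over the coordinates show that, with probability at least $0.9$,

$$\|Pv\|_\infty\le C\sqrt{T\log d/d}\le\rho.$$

(b) Let $u$ be uniform on $\{\pm1\}^d$, and put $f(z)=e^{-\kappa\|z\|^2/2}\langle u,z\rangle$. For uniform $y$, let $x=yu/2$. Every allowed perturbation changes $\langle u,z\rangle$ by at most $\rho$, so the margin is at least $\gamma$.

Marton's (1986) inequality couples a law of divergence $K$ from the uniform law on $\{\pm1\}^d$ with that law, so that the expected fraction of differing coordinates is at most $\sqrt{K/(2d)}$. Apply it conditionally on a model $\Pi$ of size $s$. We obtain a uniform $u'$, independent of $(\Pi,y)$, that differs from $u$ on an expected fraction of at most $\sqrt{s/d}$ of the coordinates.

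The point $yu'/2$ is independent of $(\Pi,y)$, so it is mislabeled with probability $1/2$. It violates the attack constraint with probability at most $\rho^{-p}\sqrt{s/d}$. Robustness forces this quantity to be at least $1/4$. ∎
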